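\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\re}{Re}

\title{On the Minimality of the Second Order Cone\\ and the Classification of $p$-Order Cones}
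\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Programs over $p$-order cones are usually solved by rewriting them as second order cone programs. We show that this rewriting can be reversed, as a case of a general theorem: every closed convex semialgebraic cone that is not polyhedral represents the second order cone exactly. The representation uses finitely many copies of the cone, and linear constraints with coefficients in its field of definition. Hence no semialgebraic cone yields a class of programs strictly between linear and second order cone programming. In dimension three, all non-polyhedral semialgebraic cones have the same expressive power, and those defined over $\Q$ have polynomially equivalent feasibility problems, with or without integer variables. For $p=r/s$, a single $p$-order cone of dimension at most $4r^2$ represents the three-dimensional second order cone. Irrational orders behave in the opposite way. For real $p,p'\in(1,\infty)$, we prove that $p$-order cones represent the $p'$-order cone if and only if $p=p'$ or both orders are rational.
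\end{abstract}

\noindent\textbf{Keywords:} $p$-order cone, second order cone programming, extended formulations, semialgebraic sets, computational complexity.

\section{Introduction}

The $p$-order cone
$$
\K_p^n:=\{(\x,z)\in\R^{n+1}:\|\x\|_p\le z\},\qquad 1<p<\infty,
$$
is the conic form of an $\ell_p$-norm constraint. It appears in facility location, supervised classification and robust optimization \cite{AG,BMM}. The case $p=2$ is the second order cone (SOC), and it gives rise to second order cone programming (SOCP). When $p$ is rational, the usual way to handle $\K_p^n$ is to replace it with finitely many SOC constraints in additional variables \cite{AG,BN,BM}.

Blanco, Magron and Mart\'inez-Ant\'on \cite{BMM} obtained better complexity bounds for exact feasibility by working with $\K_p^n$ itself. They asked for lower bounds for general rational $p$, and they proposed to study mixed integer $p$-order cone programs without converting them to SOC form. Both questions depend on whether anything is lost in the conversion. Programs with several $p$-order cones might form a strictly smaller, and possibly easier, class than SOCP. More generally, some cone might yield a class of programs strictly between linear programming, which is solvable in polynomial time, and SOCP, for which no exact polynomial time algorithm is known.

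In this paper we prove that no semialgebraic cone does so. We write $S\preceq\K$ if the set $S$ is a projection of a system made of linear constraints and finitely many copies of the cone $\K$. Our main result (Theorem~\ref{th:main}) is that
$$
\K_2^2\preceq\K\quad\text{for every non-polyhedral closed convex semialgebraic cone }\K .
$$
The representation is exact. It has rational coefficients whenever $\K$ is defined over $\Q$, so it gives reductions in the bit model. We then determine all the relations $\preceq$ among $p$-order cones of real order. The rational orders form a single class, while each irrational order is incomparable with every other order. In particular, the main result fails without the semialgebraic hypothesis. Table~\ref{tab} lists our results.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
 & Cone $\K$ & Conclusion\\
\hline\hline
Theorem \ref{th:single} & $\K_p^n$, $p=\frac rs$, some $n<4r^2$ & one copy of $\K$ represents $\K_2^2$\\
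Theorem \ref{th:main} & semialgebraic, non-polyhedral & $\K_2^2\preceq\K$\\
Theorem \ref{th:class} & $\K_p^2$, $p$ real & $\K_{p'}^2\preceq\K$ iff $p'=p$ or $p,p'\in\Q$\\
\hline\hline
Theorem \ref{th:complexity} & $\Q$-semialgebraic, non-polyhedral & feasibility is SOCP-hard\\
Theorem \ref{th:complexity} & the same, in $\R^3$ & feasibility is equivalent to SOCP\\
\hline
\end{tabular}
\caption{Representability and complexity results proved in this paper.}\label{tab}
\end{table}

Earlier work has mostly asked which sets a standard cone can represent. Gouveia, Parrilo and Thomas \cite{GPT} characterized such representations by factorizations of the slack operator. Fawzi \cite{Faw} showed that the SOC does not represent the $3\times3$ semidefinite cone, and this was extended in \cite{Ave,Sau}. The closest result to ours is Scheiderer's theorem \cite{Sch} that every closed convex semialgebraic subset of the plane is SOC representable. Theorem~\ref{th:main} is a converse, valid in every dimension.

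In that converse direction we know of special cases only. The Euclidean plane embeds isometrically in some $\ell_p^n$ exactly when $p$ is an even integer \cite{LV}. This gives $\K_2^2\preceq\K_p^2$ for even $p$ and, by duality, for the conjugate orders. These are the two families singled out in \cite{BMM}. The relative entropy cone also represents the SOC \cite{CS}. General curved constraints were used in \cite{MS} to simulate squaring, but that simulation is approximate and needs nonconvex constraints.

Our proofs use the factorization viewpoint of \cite{GPT}. The idea of evaluating a tangent at a point inside the tensor square of a field is due to Scheiderer \cite{Sch}, who wrote the resulting tensor as a sum of squares. We consider instead the ideal generated by all these tensors, and we show that it contains a square. For irrational orders we follow the method of Ax \cite{Ax}.

The paper is organized as follows. Section~\ref{sec:prelim} contains the definitions and the results that we quote. Section~\ref{sec:single} gives a direct construction for rational $p$. Section~\ref{sec:general}, which is independent of it, proves the main theorem. Irrational orders are treated in Section~\ref{sec:irr}. In Section~\ref{sec:appl} we derive the consequences for continuous and mixed integer conic programs.

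\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} The dual of a convex cone $\K$ is denoted by $\K^*$. Thus $(\K_p^n)^*=\K_q^n$, where $\frac1p+\frac1q=1$. Let $k$ be a subfield of $\R$. A set is \emph{$k$-semialgebraic} if it is a finite Boolean combination of polynomial inequalities with coefficients in $k$. We use the following standard facts \cite{BCR}. Sets defined by first-order formulas over $k$ are $k$-semialgebraic. Such a set is a finite union of connected analytic manifolds and, if nonempty, it has a point whose coordinates are algebraic over $k$. If a $k$-semialgebraic subset of $\R$ contains a number transcendental over $k$, then it contains an interval.

\begin{definition}[Lift]
Let $\K$ be a convex cone. A set $S\subseteq\R^m$ has a \emph{$\K$-lift over $k$}, written $S\preceq_k\K$, if
$$
S=\Big\{\x\in\R^m:\ \exists\,\y_1,\dots,\y_N\in\K,\ \exists\,\w\in\R^l,\quad A\x+\sum_{i=1}^NB_i\y_i+B_0\w\le\bm h\Big\}
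$$
for some $N,l$ and some $A,B_0,\dots,B_N,\bm h$ with entries in $k$. We write $\preceq$ for $\preceq_\R$.
\end{definition}

The relation $\preceq_k$ is transitive, by substitution. For $n\ge2$, the cones $\K_p^n$ and $\K_p^2$ lift each other over $\Q$, because $\|\x\|_p=\|(\|(x_1,\dots,x_{n-1})\|_p,x_n)\|_p$. It is therefore enough to compare three-dimensional $p$-order cones.

\begin{definition}[$\K$-feasibility problem]
Let $\K$ be a fixed cone. Given integer matrices $F_1,\dots,F_d,G$ and an integer vector $H$, problem ${\bf F}(\K)$ asks whether the system
$$
F_1\x_1+\dots+F_d\x_d+G\w\le H,\qquad \x_1,\dots,\x_d\in\K,\quad \w\in\R^l,
$$
has a solution. In its mixed integer version ${\bf MF}(\K)$, the input also prescribes a set of variables that must be integer.
\end{definition}

By the previous remark, ${\bf F}(\K_p^2)$ is equivalent to the problem with several $p$-order cones of \cite[Section 5]{BMM}, and ${\bf F}(\K_2^2)$ is equivalent to general SOCP feasibility.

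\begin{proposition}[\cite{AG,BN}]\label{prop:known}
If $p>1$ is rational, then $\K_p^2\preceq_\Q\K_2^2$.
\end{proposition}

\begin{theorem}[\cite{Sch}]\label{th:sch}
Every closed convex semialgebraic set $S\subseteq\R^2$ satisfies $S\preceq\K_2^2$.
\end{theorem}

The remaining tools are needed only for irrational orders. \emph{Definable} means first-order definable, with real parameters, in the ordered field $\R$ with the exponential function.

\begin{theorem}[\cite{vdD,vdDM}]\label{th:omin}
A definable subset of $\R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable choice function. A definable function on an interval is analytic outside a finite set.
\end{theorem}

Given fields $L\subseteq M$ of characteristic zero, let $d:M\to\Omega_{M/L}$ be the universal $L$-derivation into the $M$-vector space of K\"ahler differentials. The linear functionals on $\Omega_{M/L}$ are the maps $\iota_\Delta:u\,dv\mapsto u\,\Delta v$, where $\Delta$ is an $L$-derivation of $M$. Each $\Delta$ also induces the additive Lie derivative $\mathcal L_\Delta(u\,dv)=\Delta u\,dv+u\,d(\Delta v)$. If $\omega$ is an $L$-linear combination of forms $du/u$ and $dv$, then
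\begin{equation}\label{eq:cartan}
\mathcal L_\Delta\omega=d(\iota_\Delta\omega).
\end{equation}

\begin{proposition}[\cite{Ax}; \cite{Ros}, Proposition 4]\label{prop:ros}
Let $c_1,\dots,c_n\in L$ be linearly independent over $\Q$, let $u_1,\dots,u_n\in M\setminus\{0\}$, and let $v\in M$. If $\sum_jc_j\,du_j/u_j=dv$ in $\Omega_{M/L}$, then $u_1,\dots,u_n$ and $v$ are algebraic over $L$.
\end{proposition}

\begin{remark}\label{rk:descent}
A nonzero subspace of $M^n$ that is stable under coordinatewise application of $\Delta$ contains a nonzero vector with entries in $\ker\Delta$. Indeed, take a nonzero vector of minimal support and scale one of its entries to $1$. Its derivative has smaller support, so it vanishes.
\end{remark}

\section{Representing the Second Order Cone with One $p$-Order Cone}\label{sec:single}

In this section $p=\frac rs\neq2$, with $r>s$ coprime positive integers. We put $s_1=\min\{s,r-s\}$ and $s_2=\max\{s,r-s\}$, so that $s_1<s_2$. Let $\mathcal U$ be the set of real trigonometric polynomials of degree at most two that are nonconstant and everywhere positive. For $t\in\mathcal U$ we define, in terms of Fourier coefficients,
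$$
m_j(t):=\re\Big(\widehat{t^{s_1}}(j)\,\overline{\widehat{t^{s_2}}(j)}\Big),\qquad j\ge0 .
$$
Note that $m_j(t)=0$ for $j>2s_1$.

\begin{lemma}\label{lem:hull}
The origin of $\R^{2s_1-1}$ lies in the convex hull of $\{(m_2(t),\dots,m_{2s_1}(t)):t\in\mathcal U\}$.
\end{lemma}

\begin{proof}
Otherwise there is a nonzero vector $(b_2,\dots,b_{2s_1})$ with $\sum_jb_jm_j(t)\ge0$ on $\mathcal U$. Let $J$ be the least index with $b_J\ne0$. For $(\xi,\zeta)\in\CC^2\setminus\{0\}$ and small $\varepsilon>0$, take
$$
t(\phi)=1+2\re\big(\varepsilon\xi e^{\mathrm i\phi}+\varepsilon^2\zeta e^{2\mathrm i\phi}\big).
$$
Then $\widehat{t^{\,l}}(j)=\varepsilon^jA_{l,j}(\xi,\zeta)+O(\varepsilon^{j+2})$, where $A_{l,j}$ is the coefficient of $X^j$ in $(1+\xi X+\zeta X^2)^l$. Dividing by $\varepsilon^{2J}$ and letting $\varepsilon\to0$, we get $b_J\re(A_{s_1,J}\overline{A_{s_2,J}})\ge0$ on $\CC^2$. Hence the rational function $A_{s_1,J}/A_{s_2,J}$ omits an open half-plane, and so it is constant.

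For $J/2\le h\le J$, the coefficient of $\xi^{2h-J}\zeta^{J-h}$ in $A_{l,J}$ is $\binom lh\binom h{J-h}$. Let $h=\lceil J/2\rceil$. Since $2\le J\le2s_1$, we have $h\le s_1$ and $h+1\le\min\{J,s_2\}$. Comparing the coefficients for $h$ and $h+1$ gives
$$
\binom{s_1}{h}\Big/\binom{s_2}{h}=\binom{s_1}{h+1}\Big/\binom{s_2}{h+1}.
$$
The left side is positive, and the right side equals the left side times $\frac{s_1-h}{s_2-h}<1$. This is a contradiction.
\end{proof}

\begin{theorem}\label{th:single}
There are $n<4r^2$ and a linear subspace $L\subseteq\R^{3+n}$ such that
$$
\K_2^2=\{(u,v,z):\ \exists\,\x\in\R^n,\ (u,v,z,\x)\in L,\ (\x,z)\in\K_p^n\}.
$$
\end{theorem}

\begin{proof}
Let $\psi_l=2\pi l/(2r+1)$. Averaging over these nodes gives the mean of any trigonometric polynomial of degree at most $2r$. Thus, for $t\in\mathcal U$,
$$
\frac1{2(2r+1)}\sum_{\pm}\sum_{l=0}^{2r}t(\psi_l\pm\phi)^s\,t(\psi_l\pm\phi')^{r-s}
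=m_0(t)+2\sum_{j=1}^{2s_1}m_j(t)\cos j(\phi-\phi').
$$
By Lemma~\ref{lem:hull} and Carath\'eodory's theorem, a convex combination of at most $2s_1$ such identities has no terms with $j\ge2$. A positive weight $w$ can be absorbed by replacing $t$ with $w^{1/r}t$. After a normalization we obtain $t_1,\dots,t_n\in\mathcal U$, with $n\le4s_1(2r+1)<4r^2$, such that the vectors $\x(\phi)=(t_i(\phi)^s)_i$ and $\y(\phi)=(t_i(\phi)^{r-s})_i$ satisfy
\begin{equation}\label{eq:cos}
1-\ip{\x(\phi)}{\y(\phi')}=c\,\big(1-\cos(\phi-\phi')\big)
\end{equation}
for some constant $c$. Taking $\phi=\phi'$ gives $\sum_it_i^r=1$, that is, $\|\x(\phi)\|_p=\|\y(\phi)\|_q=1$. Since $\x(\phi)$ is not constant, the equality case of H\"older's inequality gives $c>0$.

Let $L$ be spanned by the vectors $(\cos\phi,\sin\phi,1,\x(\phi))$. The set in the statement is then a convex cone containing all the extreme rays of $\K_2^2$. Conversely, by \eqref{eq:cos} and linearity, every point of $L$ satisfies
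$$
z-\ip{\x}{\y(\phi')}=c\,(z-u\cos\phi'-v\sin\phi')\qquad\text{for all }\phi'.
$$
If $\|\x\|_p\le z$, the left side is nonnegative, and so $(u,v,z)\in\K_2^2$.
\end{proof}

\section{Generalization to Semialgebraic Cones}\label{sec:general}

The previous construction relies on the particular form of the $\ell_p$-norm. We now show that a single curved algebraic arc in the boundary of the cone is enough.

\begin{theorem}\label{th:main}
Let $k$ be a subfield of $\R$ and let $\K$ be a closed convex $k$-semialgebraic cone. If $\K$ is not polyhedral, then $\K_2^2\preceq_k\K$.
\end{theorem}

The proof is given at the end of the section. The first step is to locate the arc.

\begin{lemma}\label{lem:arc}
Under the hypotheses of Theorem~\ref{th:main}, there are a convex cone $C\subseteq\R^3$ with $C\preceq_\Q\K$, an open interval $J$, and an analytic $k$-semialgebraic function $f:J\to\R$ with $f''>0$, such that for all $x\in J$
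$$
\z(x):=(1,x,f(x))\in C,\qquad \w(x):=(xf'(x)-f(x),-f'(x),1)\in C^*.
$$
\end{lemma}

\begin{proof}
Some coordinate projection maps the span of $\K$ isomorphically onto a space $\R^n$, so we may assume that $\K\subset\R^n$ has nonempty interior. Its boundary is a semialgebraic topological manifold of dimension $n-1$. It therefore contains finitely many relatively open, connected, analytic hypersurfaces whose union is dense in it.

Suppose that all of them are flat. Each one then spans a supporting hyperplane of $\K$, and these hyperplanes cover the boundary. A segment from an interior point to a point outside $\K$ crosses one of them. So $\K$ is an intersection of finitely many half-spaces, contrary to the hypothesis.

Hence one of the hypersurfaces has nonzero normal curvature at some point in some tangent direction. Choose $\bm p_0,\bm p_1,\bm p_2\in\Q^n$ close enough to that point, that direction and the inner normal, respectively. By the implicit function theorem, in a small box with rational corners the set $\{(x,y):\bm p_0+x\bm p_1+y\bm p_2\in\K\}$ coincides with the epigraph of an analytic function $f$ with $f''>0$. This function is $k$-semialgebraic. Put
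$$
C:=\{(t,x,y):\ t\ge0,\ t\bm p_0+x\bm p_1+y\bm p_2\in\K\}.
$$
By convexity, the tangent lines of $f$ support the section $t=1$ of $C$. Thus $\w(x)$ is nonnegative on the points of $C$ with $t>0$, and these are dense in $C$.
\end{proof}

Next we give an algebraic certificate for the existence of a lift. For fields $k\subseteq\F\subseteq\R$, consider the ring $\RR:=\F\otimes_k\F$ and the homomorphism $\ev:\RR\to\F$ with $\ev(x\otimes y)=xy$. For $\bv,\bl\in\F^m$ we write $[\bv,\bl]:=\sum_jv_j\otimes\ell_j\in\RR$.

\begin{lemma}\label{lem:cert}
Let $C\subseteq\R^n$ be a convex cone and let $\bv,\bl\in\F^m$. Assume that
$$
[\bv,\bl]=\sum_{i=1}^Nc_i\,[\z_i,\w_i],
$$
where $\z_i\in C\cap\F^n$, $\w_i\in C^*\cap\F^n$, $c_i\in\RR$ and $\ev(c_i)>0$. Then there is a convex cone $P\preceq_kC$ with $\bv\in P$ and $\bl\in P^*$.
\end{lemma}

\begin{proof}
Let $\RR_+$ be the set of finite sums of tensors $x\otimes y$ with $x,y\ge0$. We claim that $\ev(c)>0$ implies $c\in\RR_+$. Given $x,y\in\F$, choose rationals $\xi<x$, $\eta<y$, $\rho_1<\eta x$ and $\rho_2<\xi y$. Then
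$$
x\otimes y-(\rho_1+\rho_2-\xi\eta)=(x-\xi)\otimes(y-\eta)+(\eta x-\rho_1)\otimes1+1\otimes(\xi y-\rho_2)\in\RR_+,
$$
and $\rho_1+\rho_2-\xi\eta$ can be made arbitrarily close to $xy$. Summing over the terms of $c$, we find a rational $\rho>0$ with $c-\rho\in\RR_+$. This proves the claim.

Since $(x\otimes y)[\z,\w]=[x\z,y\w]$, we may now increase $N$ and assume that all $c_i=1$. Let $L\subseteq\R^{m+nN}$ be the subspace defined by all the linear equations with coefficients in $k$ that $(\bv,\z_1,\dots,\z_N)$ satisfies. Put
$$
P:=\{\x:\ \exists\,\y_1,\dots,\y_N\in C,\ (\x,\y_1,\dots,\y_N)\in L\}.
$$
Then $P\preceq_kC$ and $\bv\in P$. Take $\x\in P$ with witnesses $\y_i$. By the definition of $L$, there is a $k$-linear map $\chi:\F\to\R$ that sends $(\bv,\z_1,\dots,\z_N)$ coordinatewise to $(\x,\y_1,\dots,\y_N)$. Applying $x\otimes y\mapsto\chi(x)y$ to the assumed identity gives $\ip{\x}{\bl}=\sum_i\ip{\y_i}{\w_i}\ge0$.
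\end{proof}

We may assume that $k$ is generated by the finitely many coefficients that define $\K$. For the rest of the section, fix $\theta\in\R$ transcendental over $k$, and let $\F$ be the field of real numbers that are algebraic over $k(\theta)$. Let $J^\circ$ be the set of those $x\in J\cap\F$ that are transcendental over $k$. For $x\in J^\circ$, the numbers $f(x)$ and $f'(x)$ belong to $\F$, and we define
\begin{align*}
\delta&:=\theta\otimes1-1\otimes\theta,\\
S(x)&:=[\z(x),\w(x)]=f(x)\otimes1-1\otimes f(x)-(x\otimes1-1\otimes x)(1\otimes f'(x)).
\end{align*}
The analogue of $S(x)$ for the parabola is $\delta^2=[(1,\theta,\theta^2),(\theta^2,-2\theta,1)]$. Our aim is to write $\delta^2$ in terms of the $S(x)$. We first compare them locally at the maximal ideal $I:=\ker\ev$, which is generated by the elements $x\otimes1-1\otimes x$ with $x\in\F$.

\begin{lemma}\label{lem:local}
For each $x\in J^\circ$ there are $u,v\in\RR$ with $vS(x)=u\,\delta^2$, $\ev(v)=1$ and $\ev(u)>0$.
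\end{lemma}

\begin{proof}
We first show that for every $c\in I$ there is $v$ with $\ev(v)=1$ and $vc\in\delta\RR$. It is enough to treat a generator $c=y\otimes1-1\otimes y$. Choose $Q\in k[X,Y]$ with $Q(\theta,y)=0$ and $Q_Y(\theta,y)\ne0$. Divided differences give $U,V\in\RR$ with
$$
0=Q(\theta\otimes1,y\otimes1)-Q(1\otimes\theta,1\otimes y)=U\delta+Vc,\qquad \ev(V)=Q_Y(\theta,y).
$$
We can take $v=(Q_Y(\theta,y)^{-1}\otimes1)V$.

Let $\partial$ be the $k$-derivation of $\F$ with $\partial\theta=1$. We have $\partial x\ne0$, because $\theta$ is algebraic over $k(x)$. For $g\in\{f,f'\}$ there is an irreducible $Q\in k[X,Y]$ vanishing on the graph of $g$, and $Q_Y(x,g(x))\neq0$ because $x$ is transcendental. Implicit differentiation then gives $\partial(g(x))=g'(x)\,\partial x$.

Consider the ring homomorphism $\mathcal T:\RR\to\F[[t]]$ given by $\mathcal T(y\otimes y')=\sum_j(\partial^jy)\,y'\,t^j/j!$. Its constant term is $\ev$, and
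$$
\mathcal T(\delta)=t,\qquad \mathcal T(S(x))=\kappa t^2+O(t^3),\qquad \kappa=\tfrac12f''(x)(\partial x)^2>0 .
$$
By the first paragraph, $v_1S(x)=\delta c_1$ with $\ev(v_1)=1$. Then $\mathcal T(c_1)=\kappa t+O(t^2)$, so $c_1\in I$ and $v_2c_1=\delta u$ with $\ev(v_2)=1$. Hence $v_1v_2S(x)=u\delta^2$ and $\ev(u)=\kappa$.
\end{proof}

The next lemma shows that the elements $S(x)$ have no other common zero.

\begin{lemma}\label{lem:global}
The only maximal ideal of $\RR$ that contains $S(x)$ for all $x\in J^\circ$ is $I$.
\end{lemma}

\begin{proof}
Let $\mathfrak m$ be such an ideal and let $\mathbb A$ be an algebraic closure of $\RR/\mathfrak m$. The two tensor factors give $k$-embeddings $\varphi,\psi:\F\to\mathbb A$. It suffices to prove that $\varphi=\psi$, since then $I\subseteq\mathfrak m$.

Let $Q\in k[X,Y]$ be irreducible and vanish on the graph of $f$, and let $\Gamma\subset\mathbb A^2$ be the curve $Q=0$. The absolutely irreducible factors of $Q$ are conjugate over $k$. If one of them were linear, all would be, and this is impossible because $f''>0$. So $\Gamma$ contains no line.

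For $x\in J^\circ$, the points $(\varphi(x),\varphi(f(x)))$ and $(\psi(x),\psi(f(x)))$ lie on $\Gamma$. At the second one $Q_Y\ne0$, and the tangent has slope $\psi(f'(x))$. The condition $S(x)\in\mathfrak m$ says that the first point lies on this tangent. Every tangent meets $\Gamma$ in finitely many points, so the pairs of points related in this way form a constructible set of dimension at most one. Consequently
$$
\Sigma:=\{(\varphi(x),\psi(x)):x\in J^\circ\}
$$
is not Zariski dense in $\mathbb A^2$.

Suppose that $\varphi\ne\psi$. The elements transcendental over $k$ generate $\F$, so $\varphi(y)\ne\psi(y)$ for one such $y$. The pairs $(\xi,\eta)\in\Q^2$ with $\eta\ne0$ and $\xi+\eta y\in J$ are the rational points of a nonempty open subset of $\R^2$. They are therefore Zariski dense in $\mathbb A^2$. The invertible linear map $(\xi,\eta)\mapsto(\xi+\eta\varphi(y),\xi+\eta\psi(y))$ sends them into $\Sigma$, a contradiction.
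\end{proof}

\begin{proposition}\label{prop:identity}
There are $x_0,\dots,x_N\in J^\circ$ and $c_0,\dots,c_N\in\RR$ such that $\delta^2=\sum_{i=0}^Nc_iS(x_i)$ and $\ev(c_i)>0$ for all $i$.
\end{proposition}

\begin{proof}
Fix $x_0\in J^\circ$, and let $u_0,v_0$ be given by Lemma~\ref{lem:local}. Since $u_0\notin I$, Lemma~\ref{lem:global} shows that $u_0$ and the elements $S(x)$ generate the unit ideal. So
$$
1=b_0u_0+\sum_{i=1}^Nb_iS(x_i)
$$
for some $b_i\in\RR$ and $x_i\in J^\circ$. Applying $\ev$ gives $\ev(b_0)>0$. Multiplying by $\delta^2$ gives
$$
\delta^2=b_0v_0S(x_0)+\sum_{i=1}^Nb_i\delta^2S(x_i).
$$
Let $u_i,v_i$ correspond to $x_i$ in Lemma~\ref{lem:local}. Then $u_0v_iS(x_i)=u_iv_0S(x_0)$. Hence, for every rational $\varepsilon$,
$$
\delta^2=\Big(b_0-\varepsilon\sum_{i=1}^Nu_i\Big)v_0\,S(x_0)+\sum_{i=1}^N\big(b_i\delta^2+\varepsilon u_0v_i\big)S(x_i).
$$
For small $\varepsilon>0$, the map $\ev$ is positive on all these coefficients.
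\end{proof}

\begin{remark}
As an example, let $f(x)=x^4$, and write $a=\theta\otimes1$ and $b=1\otimes\theta$. Then $S(j+\theta)=\delta^2q_j$, with $q_j=6j^2+4j(a+2b)+a^2+2ab+3b^2$. Since $q_1-2q_2+q_3=12$,
$$
300\,\delta^2=(25-q_2)\big(S(1+\theta)+S(3+\theta)\big)+(q_1+q_3-50)\,S(2+\theta).
$$
For $\theta$ near $0$, the two coefficients evaluate to numbers near $1$ and $10$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Proposition~\ref{prop:identity} and Lemmas~\ref{lem:arc} and~\ref{lem:cert}, there is a convex cone $P\subseteq\R^3$ with $P\preceq_k\K$ such that
\begin{equation}\label{eq:touch}
(1,a,a^2)\in P\quad\text{and}\quad(a^2,-2a,1)\in P^*
\end{equation}
for $a=\theta$. The set of all $a$ satisfying \eqref{eq:touch} is $k$-semialgebraic, and $\theta$ is transcendental over $k$. So \eqref{eq:touch} holds on an interval $[a_0,a_1]$ with rational endpoints $a_0<a_1$. Define
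$$
P':=\{(t,x,y)\in P:\ t\ge0,\ a_0t\le x\le a_1t,\ y\le(a_0+a_1)x-a_0a_1t\}.
$$
On $P'$ we have $y-2ax+a^2t\ge0$ for all $a\in[a_0,a_1]$. If $t>0$, the choice $a=x/t$ gives $x^2\le ty$. If $t=0$, then $x=y=0$. Hence $P'$ is exactly the convex cone generated by the points $(1,a,a^2)$ with $a\in[a_0,a_1]$.

The rational linear isomorphism that sends $(1,a,a^2)$ to $\big((a-a_0)^2,(a_1-a)^2,(a-a_0)(a_1-a)\big)$ maps $P'$ onto
$$
P'':=\{(u,v,w):\ u,v\ge0,\ 0\le w\le\sqrt{uv}\}.
$$
Finally, $(x_1,x_2,z)\in\K_2^2$ if and only if $(z+x_2,z-x_2,w)\in P''$ for some $w\ge|x_1|$.
\end{proof}

\section{The Case of Irrational Orders}\label{sec:irr}

In this section we complete the comparison of $p$-order cones.

\begin{theorem}\label{th:class}
Let $p,p'\in(1,\infty)$ be real. Then $\K_{p'}^2\preceq\K_p^2$ if and only if $p=p'$ or both $p$ and $p'$ are rational.
\end{theorem}

We start by turning a lift into a functional equation, as in \cite{GPT}. For $\beta,X\in(0,1)$, put
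$$
\z_\beta(X):=\big(X^\beta,(1-X)^\beta,1\big),\qquad \w_\beta(X):=\big(-X^{1-\beta},-(1-X)^{1-\beta},1\big).
$$
These are orthogonal boundary points of $\K_{1/\beta}^2$ and of its dual.

\begin{lemma}\label{lem:factor}
Let $\beta=1/p$ and $\gamma=1/p'$. If $\K_{p'}^2\preceq\K_p^2$, then there are an open interval $U\subset(0,1)$ and analytic functions $\lambda_i,\mu_i:U\to\R$ and $X_i:U\to(0,1)$ such that
\begin{equation}\label{eq:factor}
\ip{\z_\gamma(a)}{\w_\gamma(b)}=\sum_{i=1}^N\lambda_i(a)\mu_i(b)\,\ip{\z_\beta(X_i(a))}{\w_\beta(X_i(b))},\qquad a,b\in U.
\end{equation}
\end{lemma}

\begin{proof}
After adding slack variables and splitting free ones, the section $z=1$ of $\K_{p'}^2$ takes the form $\pi(L\cap C)$. Here $C$ is a product of copies of $\K_p^2$ and $\R_{\ge0}$, $L$ is an affine subspace, and $\pi$ is linear. The proper faces of $\K_p^2$ are rays or $\{0\}$. Passing to the smallest face of $C$ that contains $L\cap C$, we may therefore assume that $L$ meets the interior of $C$.

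For each $a$, choose $Z(a)\in L\cap C$ with $\pi Z(a)=\z_\gamma(a)$. For each $b$, the function $\ip{\pi(\cdot)}{\w_\gamma(b)}$ has minimum $0$ on $L\cap C$. By conic duality it agrees on $L$ with $\ip{\cdot}{W(b)}$ for some $W(b)\in C^*$. So the left side of \eqref{eq:factor} equals $\ip{Z(a)}{W(b)}$. By Theorem~\ref{th:omin}, we can choose $Z$ and $W$ analytic on an interval $U$.

Let $Z_i,W_i$ be the components in one factor of $C$. They satisfy $\ip{Z_i(a)}{W_i(a)}=0$, since these numbers are nonnegative and add up to zero. We discard the factors in which $Z_i$ or $W_i$ vanishes identically. By analyticity, these include all the factors $\R_{\ge0}$. After shrinking $U$, in each remaining factor $Z_i=\lambda_i(\x_i,1)$ and $W_i=\mu_i(-\y_i,1)$, where $\|\x_i\|_p=1$ and $\y_i$ is the unique norming functional of $\x_i$. If $\x_i$ is constant, the factor contributes zero for all $a,b$. Otherwise we shrink $U$ until the coordinates of $\x_i$ do not vanish, and we take $X_i=|x_{i1}|^p$.
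\end{proof}

We analyze \eqref{eq:factor} with K\"ahler differentials. Fix a point of $U$. Let $\M$ be the field of germs of meromorphic functions of $a$ at that point, let $\partial$ be the usual derivative, and let $\Omega=\Omega_{\M/\CC}$. Let $G$ be the complex vector space of holomorphic germs modulo constants. On the $\M$-vector space $T:=\M\otimes_\Q G$ we define $\M$-linear maps $E,D:T\to\Omega$ and $R_\beta,B_\beta:T\to T$ by
$$
E(m\otimes g)=m\,\frac{d(e^g)}{e^g},\qquad D(m\otimes g)=m\,dg,\qquad R_\beta(m\otimes g)=m\otimes\beta g,\qquad B_\beta=R_\beta-\beta\,\mathrm{id}.
$$
They satisfy $\iota_\partial E=\iota_\partial D$ and $DB_\beta=0$. We also put
$$
h(X):=X\otimes\log X+(1-X)\otimes\log(1-X),\qquad G_0:=\CC\log a\oplus\CC\log(1-a),\qquad T_0:=\M\otimes_\Q G_0 .
$$
The element $h(X)$ is a version of the entropy symbol of Cathelineau \cite{Cat}. It satisfies $Eh(X)=dX+d(1-X)=0$. The first part of the next lemma is the core of the proof of Ax's theorem \cite{Ax}.

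\begin{lemma}\label{lem:ax}
\begin{enumerate}
\item The map $E-D$ is injective. In particular, $E$ is injective on $\ker D$.
\item If $E\tau=0$ and $D\tau\in D(T_0)$, then $\tau\in\M\,h(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g_1,\dots,g_n\in G$ be linearly independent over $\Q$, and let $\omega_j=(E-D)(1\otimes g_j)$. By \eqref{eq:cartan}, $\mathcal L_\partial\omega_j=0$. So the space of $\M$-linear relations among the $\omega_j$ is stable under $\partial$. If it is nonzero, Remark~\ref{rk:descent} gives a nontrivial relation $\sum_jc_j\omega_j=0$ with $c_j\in\CC$. Write $c_j=\sum_ln_{jl}c_l'$, with $n_{jl}$ integers and the $c_l'$ linearly independent over $\Q$. By Proposition~\ref{prop:ros}, each $\exp(\sum_jn_{jl}g_j)$ is constant. Hence all $n_{jl}=0$, a contradiction. This proves part 1.

For part 2, write $D\tau=m_1\,d(\log a)+m_2\,d(\log(1-a))$. Since $\iota_\partial D\tau=\iota_\partial E\tau=0$, we have $m_1/a=m_2/(1-a)=:m$. So both $E$ and $D$ annihilate $\tau-m\,h(a)$, and part 1 applies.
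\end{proof}

Irrationality enters through the following lemma. Its dimension count is close in spirit to the formula for the dimension of an amoeba in \cite{DRY}.

\begin{lemma}\label{lem:key}
Let $\beta$ be irrational. If $E\tau=0$ and $B_\beta\tau\in T_0$, then $\tau\in\M\,h(a)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ax}, it is enough to prove that $\tau\in T_0$. Suppose not. Choose a complex subspace $G_1$ with $G=G_0\oplus G_1$, and put
$$
T_1:=\M\otimes_\Q G_1,\qquad \NN:=\{\sigma\in T_1:E\sigma\in E(T_0)\}.
$$
The component of $\tau$ in $T_1$ is a nonzero element of $\NN\cap\ker B_\beta$. Among all such elements choose $\sigma=\sum_{j=1}^nm_j\otimes g_j$, with $g_j\in G_1$ and $n$ minimal. Then the $m_j$ are linearly independent over $\Q$, and so are the $g_j$.

Let $V$ be the $\Q$-span of the $g_j$. Reducing $\sum_jm_j\otimes\beta g_j=\sum_j\beta m_j\otimes g_j$ modulo $V$ shows that $\beta V\subseteq V$. Therefore $\beta$ is algebraic and $V$ is a vector space over $\Q(\beta)$, say of dimension $\rho$. Being irrational, $\beta$ has a conjugate $\tilde\beta\ne\beta$. Let $W$ and $\widetilde W$ be the eigenspaces of $R_\beta$ on $\CC\otimes_\Q V$ for $\beta$ and $\tilde\beta$. Both have dimension $\rho$. Put $T_V=\M\otimes_\Q V$ and $\NN_V=\NN\cap T_V$. Note that $\sigma\in\NN_V\cap\M W$. We claim that
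\begin{equation}\label{eq:span}
\NN_V+\M W=T_V .
\end{equation}

It suffices to show that $E(T_V)\subseteq E(\M W)+E(T_0)$. So let $\Delta$ be a $\CC$-derivation of $\M$ such that $\iota_\Delta$ vanishes on the right side. By \eqref{eq:cartan}, $\mathcal L_\Delta$ annihilates the forms $Ew$ with $w\in W$ and the forms $E(1\otimes g)$ with $g\in G_0$. Hence $\NN_V\cap\M W$ is stable under $\Delta\otimes\mathrm{id}$. By Remark~\ref{rk:descent}, it contains a nonzero element $\sum_jc_j\otimes g_j$ with all $c_j$ in the field $L:=\ker\Delta$. The $c_j$ are linearly independent over $\Q$, by the minimality of $n$.

For $g\in G_0$ we have $e^g\in L$, so $E(T_0)$ maps to zero in $\Omega_{\M/L}$. Thus $\sum_jc_j\,d(e^{g_j})/e^{g_j}=0$ in $\Omega_{\M/L}$. By Proposition~\ref{prop:ros}, each $e^{g_j}$ is algebraic over $L$, and so it is annihilated by $\Delta$. Hence $\iota_\Delta$ vanishes on $E(T_V)$, which proves \eqref{eq:span}.

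The sum \eqref{eq:span} is not direct, so $\dim_\M\NN_V>n-\rho$. It follows that $\NN_V$ contains a nonzero element $\tilde\sigma$ of $\M\widetilde W$. From $0=DB_\beta\tilde\sigma=(\tilde\beta-\beta)D\tilde\sigma$ we get $D\tilde\sigma=0$. Choose $\sigma_0\in T_0$ with $E\tilde\sigma=E\sigma_0$. Part 2 of Lemma~\ref{lem:ax} gives $\tilde\sigma-\sigma_0\in T_0$. Then $\tilde\sigma\in T_0\cap T_1=\{0\}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:class}]
If both orders are rational, then $\K_{p'}^2\preceq\K_2^2\preceq\K_p^2$, by Proposition~\ref{prop:known} and Theorem~\ref{th:main}. If $p$ is rational and $\K_{p'}^2\preceq\K_p^2$, then $\K_{p'}^2$ is semialgebraic. So is the function $1-(1-x^{p'})^{1/p'}$, which vanishes to order $p'$ at $0$. By Puiseux's theorem, $p'$ is rational.

It remains to prove that \eqref{eq:factor} forces $\gamma=\beta$ when $\beta$ is irrational. An identity $\sum_lf_l(a)g_l(b)=0$ means that $\sum_lf_l\otimes g_l=0$ in $\M\otimes_\CC\M$. It therefore implies $\sum_lg_l\,df_l=0$ and $\sum_l(\partial g_l)\,df_l=0$ in $\Omega$. Let $\partial$ act on the first factor of $T$. For $\z=\z_\beta(X)$ and $\w=\w_\beta(X)$, a direct computation gives
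$$
\ip{\z}{\w}=\ip{\z}{\partial\w}=0,\qquad \ip{d\z}{\w}=-ER_\beta h(X),\qquad \ip{d\z}{\partial\w}=-(1-\beta)ER_\beta\,\partial h(X).
$$
Hence \eqref{eq:factor} yields
\begin{align}
ER_\gamma h(a)&=ER_\beta\tau,\label{eq:first}\\
(1-\gamma)ER_\gamma\,\partial h(a)&=ER_\beta\big((1-\beta)\,\partial\tau+\tau'\big),\label{eq:second}
\end{align}
where
$$
\tau=\sum_i\lambda_i\mu_i\,h(X_i),\qquad \tau'=\sum_i\big(\lambda_i\,\partial\mu_i-(1-\beta)\,\partial(\lambda_i\mu_i)\big)h(X_i).
$$
The elements $h(a)$, $\tau$ and $\tau'$ all lie in $\ker E$.

Equation \eqref{eq:first} thus reads $EB_\gamma h(a)=EB_\beta\tau$. Since $E$ is injective on $\ker D$, we get $B_\beta\tau=B_\gamma h(a)\in T_0$. By Lemma~\ref{lem:key}, $\tau=u\,h(a)$ for some $u\in\M$. Comparing the components in $\M\otimes_\Q\CC\log a$ and dividing by $a$, we obtain
$$
u\otimes\beta-u\beta\otimes1=1\otimes\gamma-\gamma\otimes1\qquad\text{in }\M\otimes_\Q\CC .
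$$
Apply to the second factor a $\Q$-linear map $\chi:\CC\to\Q$ with $\chi(1)=0$ and $\chi(\beta)=1$. This gives $u=\chi(\gamma)\in\Q$. Then $v:=\gamma-u\beta$ satisfies $1\otimes v=v\otimes1$, so $v\in\Q$ as well.

Let $g=\log a-\log(1-a)$. We have $\partial h(a)=1\otimes g$, $\partial\tau=u\otimes g$ and $R_\gamma=uR_\beta+v\,\mathrm{id}$. With $\nu:=u(\beta-\gamma)$, equation \eqref{eq:second} becomes
$$
EB_\beta(\nu\otimes g-\tau')+\big(\nu\beta+(1-\gamma)v\big)\,E(1\otimes g)=0 .
$$
The functional $\iota_\partial$ annihilates the first term, while $\iota_\partial E(1\otimes g)=\partial g\ne0$. Hence
\begin{equation}\label{eq:nu}
\nu\beta+(1-\gamma)v=0,
\end{equation}
and then $B_\beta\tau'=B_\beta(\nu\otimes g)\in T_0$. By Lemma~\ref{lem:key} again, $\tau'=m\,h(a)$ for some $m\in\M$.

The germs $\log a$, $\log(1-a)$ and their multiples by $\beta$ are linearly independent over $\Q$ in $G$. Comparing the coefficients of $\beta\log a$ and $\beta\log(1-a)$ in $B_\beta\tau'=B_\beta(\nu\otimes g)$ gives $ma=\nu$ and $m(1-a)=-\nu$. So $m=\nu=0$, and \eqref{eq:nu} gives $v=0$. Then $\gamma=u\beta$ shows that $u\ne0$, and $\nu=0$ gives $\beta=\gamma$.
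\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Complexity of conic feasibility}

Theorem~\ref{th:sch} provides lifts with real coefficients. To use them in the bit model we need the following descent.

\begin{lemma}\label{lem:descent}
If $S$ is $\Q$-semialgebraic and $S\preceq\K_2^2$, then $S\preceq_\Q\K_2^2$.
\end{lemma}

\begin{proof}
For fixed matrix sizes, the coefficients that define a lift of $S$ form a $\Q$-semialgebraic set. So some lift has real algebraic coefficients. It remains to lift over $\Q$ the line $y=\alpha x$, for $\alpha$ real algebraic.

Take $k=\Q$, $\F=\Q(\alpha)$ and $\delta=\alpha\otimes1-1\otimes\alpha=[(1,\alpha),(-\alpha,1)]$. Expand the minimal polynomial of $\alpha$ at $1\otimes\alpha$ and evaluate it at $\alpha\otimes1$. Since $\alpha$ is a simple root, this gives $\delta=c\,\delta^2$ for some $c\in\RR$. Hence, for every integer $M$,
$$
\pm\delta=\big(\pm c+M(1-c\,\delta)\big)\,\big[(1,\alpha,\alpha^2),(\alpha^2,-2\alpha,1)\big].
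$$
For large $M$, the map $\ev$ is positive on both coefficients. Apply Lemma~\ref{lem:cert} to the cone $\{(t,x,y):x^2\le ty,\ t,y\ge0\}$, which is rationally isomorphic to $\K_2^2$. We obtain cones $P_\pm\preceq_\Q\K_2^2$ that contain $(1,\alpha)$ and on which $\pm(y-\alpha x)\ge0$. With $P=P_+\cap P_-$, the line is $P-P$.
\end{proof}

\begin{theorem}\label{th:complexity}
Let $\K$ be a fixed closed convex $\Q$-semialgebraic cone.
\begin{enumerate}
\item If $\K$ is polyhedral, then ${\bf F}(\K)$ is solvable in polynomial time.
\item Otherwise, SOCP feasibility reduces to ${\bf F}(\K)$ in polynomial time.
\item If $\K\subseteq\R^3$ is not polyhedral, then the two problems are polynomially equivalent.
\end{enumerate}
The reductions in parts 2 and 3 replace each cone constraint with a fixed system, and they preserve the feasible set in the original variables.
\end{theorem}

\begin{proof}
In part 1, $\K$ is defined by linear inequalities with real algebraic coefficients. Linear programming over a fixed real number field is solvable in polynomial time \cite{Bel}. For part 2, replace each constraint $\x_i\in\K_2^2$ with the rational lift of Theorem~\ref{th:main}.

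In part 3, $\K$ contains no line, since otherwise it would be polyhedral. So it is generated by a compact convex semialgebraic subset of an affine plane, which has a $\K_2^2$-lift by Theorem~\ref{th:sch}. Replace the right side $\bm h$ of that lift with $t\bm h$, where $t\ge0$. Since the base is bounded, the result is a lift of $\K$. Lemma~\ref{lem:descent} gives $\K\preceq_\Q\K_2^2$, and substitution gives the converse reduction.
\end{proof}

In particular, a polynomial time algorithm for ${\bf F}(\K)$, for any one non-polyhedral $\K$ as above, would decide SOCP feasibility in polynomial time. It would then also decide whether $\sum_i\sqrt{a_i}\ge b$ for given positive integers $a_i$ and $b$.

\subsection{Mixed integer $p$-order cone programs}

The reductions above add only continuous variables. They therefore preserve linear objectives and integrality constraints.

\begin{corollary}
For every fixed rational $p>1$, problem ${\bf F}(\K_p^2)$ is polynomially equivalent to SOCP feasibility. Likewise, ${\bf MF}(\K_p^2)$ is polynomially equivalent to mixed integer SOCP feasibility, by reductions that keep the set of integer variables. In both directions the number of cones, variables and constraints grows at most by a factor that depends only on $p$.
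\end{corollary}

This bears on both questions of \cite{BMM} recalled in the introduction, for problems with several cones. Every rational order is as hard as $p=2$. Moreover, a method designed for mixed integer $p$-order cone programs solves all mixed integer SOCPs, on inputs that are larger by a constant factor.

\subsection{Duality and sharpness of the main theorem}

\begin{corollary}
Let $p\in(1,\infty)$ be real.
\begin{enumerate}
\item $(\K_p^2)^*\preceq\K_p^2$ if and only if $p$ is rational.
\item If $p$ is irrational, every closed convex semialgebraic cone with a $\K_p^2$-lift is polyhedral.
\item For each $N$, only finitely many $p$ admit a $\K_p^2$-lift of $\K_2^2$ with at most $N$ cones, $N$ inequalities and $N$ free auxiliary variables.
\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 is Theorem~\ref{th:class} with $p'=q$. In part 2, a non-polyhedral example would give $\K_2^2\preceq\K_p^2$ by Theorem~\ref{th:main}, contradicting Theorem~\ref{th:class}. The set of orders in part 3 is definable and contained in $\Q$, so it is finite by Theorem~\ref{th:omin}.
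\end{proof}

Hence Theorem~\ref{th:main} does not extend to definable cones, and the size of its lift cannot be bounded independently of $\K$.

\section{Conclusions}

We have shown that, with respect to lifts, the second order cone is the least non-polyhedral closed convex semialgebraic cone. Together with Scheiderer's theorem, this leaves exactly two classes of such cones in dimension three: the polyhedral ones and all the others. Among $p$-order cones, the rational orders are all equivalent to the second order cone, and each irrational order forms a class of its own. These results transfer algorithms and lower bounds between cones, but they do not determine the complexity of SOCP feasibility itself.

Two quantitative questions remain. Our proof of Theorem~\ref{th:main} gives no bound on the size of the lift in terms of the degree of $\K$. For $p=\frac rs$, the cone $\K_p^2$ is represented by $O(\log r)$ second order cones \cite{BM}, while Theorem~\ref{th:single} uses $O(r^2)$ copies of $\K_p^2$ in the opposite direction. We do not know whether this asymmetry is necessary.

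Finally, Lemma~\ref{lem:cert} uses that points of a cone can be rescaled. It would be interesting to know whether every non-polyhedral compact convex semialgebraic set represents the disc when only copies of the set itself, and not of its conic hull, are allowed.

\end{document}
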